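\documentclass[aip,amsmath,amssymb,reprint,onecolumn]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\g}{\mathfrak{g}}
\newcommand{\Ad}{\mathbb{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Law}{\operatorname{Law}}

\begin{document}

\title{Depth, Memory and Range of Neural Network Feedback Controls for Stochastic Reaction-Diffusion Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare feedback architectures for stochastic reaction-diffusion equations with Lipschitz reaction term, additive noise and unconstrained distributed control. Networks are measured by their number of neurons, with no bound on the weights or on the spatial frequencies they use. Suppose that the noise coefficient is Hilbert-Schmidt in dimension $d\geq2$, or that $d=1$, its range lies in $H^\alpha$ for some $\alpha>1$ and the initial state lies in $H^1$. Then one-layer networks reach the same infimal cost as networks of any depth with the same number of neurons. One-layer ReLU networks with $O(n)$ neurons match every Lipschitz feedback, and every digital controller with memory, that has $n$ sensors and $n$ actuators. With $m$ neurons they come within $O(m^{-1/d})$ of the optimal cost, even if each neuron senses and acts only on a set of a prescribed small diameter. No convexity and no optimal feedback are needed. If instead the range of the noise coefficient contains $H^1$, an entropy estimate shows that the control generated by a Lipschitz feedback can be approached only by feedbacks that converge to it in measure. For the one-dimensional linear quadratic problem with noise coefficient $(1-\Delta)^{-\alpha/2}$, depth improves the convergence rate of ReLU networks if and only if $\alpha\leq1$, and feedbacks of short positive range approach the optimal cost if and only if $\alpha>1$.
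\end{abstract}

\maketitle

\begin{quotation}
A neural network controller is usually judged by how well it reproduces the optimal feedback law. When the controlled system is a diffusing medium, the network has another option. It can write intermediate results into fine spatial ripples of the medium and read them back a moment later. We show that, if the noise is smooth enough in space and large gains are allowed, this costs arbitrarily little. The medium then supplies the hidden layers, the memory and the long-distance connections that the network lacks. For rough noise the option disappears. For the heat equation on an interval we locate the transition exactly.
\end{quotation}

\section{Introduction}\label{sec:intro}

Let $T>0$ and let $\Lambda\subset\R^d$ be a bounded, connected Lipschitz domain. On $H:=L^2(\Lambda)$ we study the controlled reaction-diffusion equation
\begin{equation}\label{state}
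\dd u^{\g}_t=[\Delta u^{\g}_t+\mathcal F(u^{\g}_t)+\g_t]\dd t+\sigma\,\dd W_t,\qquad u^{\g}_0=u_0\in H,
\end{equation}
with Neumann boundary conditions. Here $\mathcal F(u)(x)=f(u(x))$ for a Lipschitz function $f$, $W$ is a cylindrical Wiener process, and $\sigma$ is a bounded operator. The adapted $H$-valued control $\g$ is to be chosen so as to minimize
\begin{equation}\label{cost}
J(\g):=\E\bigg[\int_0^T\Big(\int_\Lambda l(t,x,u^{\g}_t(x))\dd x+\frac\nu2\|\g_t\|^2\Big)\dd t+\int_\Lambda l_T(x,u^{\g}_T(x))\dd x\bigg].
\end{equation}

Stannat, Vogler and Wessels \cite{svw} proposed to search among feedback controls $\g_t=G(t,u_t)$, where $G$ is a one-layer network with $m$ neurons acting on the first $n$ modes of the state. For Hilbert-Schmidt $\sigma$ and a sufficiently regular optimal feedback, they bound the excess cost by
\begin{equation}\label{oldbound}
C\gamma_n+C_n\,m^{-1/(6(n+1))},
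\end{equation}
where $\gamma_n$ is the projection error; see also \cite{sv}. The power of $m$ in \eqref{oldbound} is small only if $m$ is exponentially large in $n$, and the authors expect deep networks to give better rates. In their experiments, moreover, a feedback that sees the state only at the point where it acts does better than a network that sees the whole state. This suggests two questions. How much does a feedback gain from depth, and how much does it lose by being local in space?

The usual route to such questions is to approximate the optimal feedback as a function. This underlies \eqref{oldbound} and the universal approximation theorems in Hilbert spaces of \cite{cohen}; see \cite{bokanowski} for error estimates in finite dimension. Lipschitz continuity of the optimal feedback is available under convexity or related structural conditions \cite{defeo}. For linear quadratic problems, local controllers are obtained by truncating a spatially decaying feedback kernel, with a loss that becomes small as the range grows \cite{bamieh,shin}.

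We show that for smooth noise this route misses most of what a network can do in closed loop. Smooth noise, defined in Section \ref{sec:feedback}, includes every Hilbert-Schmidt $\sigma$ when $d\ge2$. In this regime depth gives no gain for a given number of neurons. For the ReLU activation, arbitrary Lipschitz nonlinearities, digital memory and long range each save at most a constant factor in the number of neurons, see Theorem \ref{thm:smooth}. The second term of \eqref{oldbound} therefore disappears with $m=O(n)$ neurons, provided that the network may use further modes, see Theorem \ref{thm:rates}. For rough noise we prove that approximating the feedback function cannot be avoided, see Theorem \ref{thm:rough}. Theorem \ref{thm:heat} shows that the two regimes meet. Throughout, we count neurons and leave weights and spatial frequencies unrestricted. We make no claim about training.

The mechanism is the following. Take a mode with eigenvalue $-\lambda$ and noise intensity $q$. A control of size $\delta$ displaces it by $\delta/\lambda$ within a time of order $1/\lambda$, while the noise moves it by $\sqrt{q/\lambda}$. The mode can thus hold a number at running cost $\delta^2$, with almost no delay, whenever $\delta^2\gg\lambda q$. What matters is whether $\lambda q$ can be made small.

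Signaling through the plant goes back to Witsenhausen \cite{witsenhausen}, and messages of negligible cost appear in \cite{sandell}; see \cite{grover,chen} for later work. Maass, Joshi and Sontag \cite{maass} showed that memoryless feedback can turn a fixed system into a universal analog computer. Our Appendix uses the storage of a table in the digits of a weight \cite{siegelmann} and Branicky's simulation of an iteration by a differential equation \cite{branicky}. Zhang, Lu and Zhao \cite{zhang} proved that iterates of a ReLU network of fixed size are universal approximators. We need a version that runs indefinitely under perturbations. The entropy estimate uses coupling by change of measure \cite{atw}, and the separation of deep from shallow networks as function approximators is due to Yarotsky \cite{yarotsky}. To our knowledge, the closed-loop equivalences for \eqref{state} and the noise threshold that limits them are new.

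Section \ref{sec:feedback} fixes the setting and Section \ref{sec:main} states the results. Section \ref{sec:networks} contains the constructions for smooth noise, and Section \ref{sec:rates} derives the convergence rate. Section \ref{sec:entropy} treats rough noise and Section \ref{sec:heat} the heat equation.

\section{Controls of Feedback-Type}\label{sec:feedback}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $H$, and $|\cdot|$ for the maximum norm on Euclidean spaces. Let $A:=1-\Delta$, so that $\|v\|_{H^1}=\|A^{1/2}v\|$. Let $(e_k)_{k\ge0}$ be an orthonormal basis with $-\Delta e_k=\lambda_ke_k$ and $\lambda_k$ nondecreasing. By Weyl's law, $\lambda_k\sim ck^{2/d}$. The orthogonal projection onto $S_n:=\operatorname{span}\{e_0,\dots,e_{n-1}\}$ is denoted by $P_n$.

We always assume that $u_0$ is deterministic, that $\nu>0$, and that $\int_0^te^{(t-s)\Delta}\sigma\,\dd W_s$ has continuous paths in $H$. The last condition holds if $\sigma$ is Hilbert-Schmidt or $d=1$ \cite{dpz}. The functions $l,l_T$ are measurable, nonnegative and bounded at $u=0$, and
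\[
|l(t,x,u)-l(t,x,v)|+|l_T(x,u)-l_T(x,v)|\le C(1+|u|+|v|)|u-v|.
\]
Let $\Ad$ be the space of progressively measurable controls with $\|\g\|_{\Ad}^2:=\E\int_0^T\|\g_t\|^2\dd t<\infty$. Solutions of \eqref{state} are mild solutions. We set $J^\ast:=\inf_{\Ad}J$ and, for $\mathbb U\subset\Ad$,
\[
\mathcal E(\mathbb U):=\inf_{\g\in\mathbb U}J(\g)-J^\ast .
\]

\begin{definition}\label{def:noise}
The noise is \emph{smooth} if one of the following holds:
\begin{itemize}
\item $d\ge2$ and $\sigma$ is Hilbert-Schmidt;
\item $d=1$, $u_0\in H^1(\Lambda)$ and $\sigma(H)\subset H^\alpha(\Lambda)$ for some $\alpha>1$.
\end{itemize}
The noise is \emph{rough} if $H^1(\Lambda)\subset\sigma(H)$.
\end{definition}

In the second smooth case we may take $\alpha<3/2$. Then $A^{\alpha/2}\sigma$ is bounded by the closed graph theorem, so $\sigma$ is again Hilbert-Schmidt.

A \emph{feedback} is a Borel map $G:[0,T]\times H\to H$. It \emph{generates} $\g\in\Ad$ if $\g_t=G(t,u^{\g}_t)$ almost everywhere. We call $G$ \emph{Lipschitz} if it is Lipschitz in $u$ uniformly in $t$ and $G(\cdot,0)$ is bounded. It then generates exactly one control $\g^G$. We say that $G$ has \emph{range} $r$ if
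\[
\langle G(t,u+v)-G(t,u),\varphi\rangle=0\quad\text{whenever}\quad\operatorname{dist}(\operatorname{supp}v,\operatorname{supp}\varphi)>r.
\]
The Nemytskii feedbacks of \cite{svw} have range $0$.

For $z_t=\int_0^te^{(t-s)\Delta}w_s\dd s$, and likewise with $-A$ in place of $\Delta$, we use the standard energy estimates
\begin{equation}\label{energy}
\|z_t\|_{H^1}^2+\int_0^t\|\dot z_s\|^2\dd s\le C\int_0^t\|w_s\|^2\dd s,\qquad
\int_0^T\|z_t\|_{H^1}^2\dd t\le C\int_0^T\|A^{-1/2}w_t\|^2\dd t .
\end{equation}
If $\sigma$ is Hilbert-Schmidt, then
\begin{equation}\label{moments}
\E\Big[\sup_t\|u^{\g}_t\|^2+\int_0^T\|u^{\g}_t\|_{H^1}^2\dd t+\|u^{\g}_T\|_{H^1}^2\Big]\le C(1+\|\g\|_{\Ad}^2).
\end{equation}

\begin{lemma}\label{lem:stab}
\begin{enumerate}
\item[(a)] Almost surely, $\|u^{\g}_t-u^{\g'}_t\|^2\le C\int_0^t\|\g_s-\g'_s\|^2\dd s$ for all $t$. In particular, $J$ is continuous on $\Ad$.
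\item[(b)] If $G$ is a Lipschitz feedback, then for all $\g\in\Ad$
\[
C^{-1}\|\g-\g^G\|_{\Ad}\le\|\g-G(\cdot,u^{\g})\|_{\Ad}\le C\|\g-\g^G\|_{\Ad},
\]
where $C$ depends on $G$ only through its Lipschitz constant.
\item[(c)] Let $G_j,G$ be Lipschitz feedbacks with a common Lipschitz constant and a common bound at $u=0$. If $G_j(t,\cdot)\to G(t,\cdot)$ pointwise for almost every $t$, then $\g^{G_j}\to\g^G$ in $\Ad$.
\end{enumerate}
\end{lemma}

\begin{proof}
Gronwall's lemma gives (a), and (a) gives the second inequality in (b). For the first, apply the same argument with $\mathcal F+G$ in place of $\mathcal F$. Part (c) follows from (b), applied to $G_j$ and $\g=\g^G$, and dominated convergence.
\end{proof}

\begin{example}[Linear Quadratic Control]\label{ex:lq}
Let $\Lambda=(0,1)$, $f=0$, $u_0=0$, $l=u^2/2$, $l_T=0$, $\nu=1$ and $\sigma=A^{-\alpha/2}$ with $\alpha\ge0$. The noise is smooth for $\alpha>1$ and rough for $\alpha\le1$. It is Hilbert-Schmidt for $\alpha>1/2$. Here $\lambda_k=\pi^2k^2$. With $\omega_k:=(1+\lambda_k^2)^{1/2}$, the function
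\begin{equation}\label{riccati}
p_k(t):=\frac{\tanh(\omega_k(T-t))}{\omega_k+\lambda_k\tanh(\omega_k(T-t))}\quad\text{solves}\quad-\dot p_k=1-2\lambda_kp_k-p_k^2,\quad p_k(T)=0 .
\end{equation}
Set $G^\ast(t,u):=-\sum_kp_k(t)\langle u,e_k\rangle e_k$. Applying It\^o's formula to $p_k(t)\langle u^{\g}_t,e_k\rangle^2$ and summing over $k$ gives
\begin{equation}\label{square}
J(\g)-J^\ast=\tfrac12\|\g-G^\ast(\cdot,u^{\g})\|_{\Ad}^2 .
\end{equation}
\end{example}

\section{Ansatz Spaces and Main Results}\label{sec:main}

Fix a Lipschitz activation function $\theta:\R\to\R$. A \emph{network} with $m$ neurons is a feedback of the form
\begin{equation}\label{network}
G(t,u)=\sum_{i=1}^mh_ib_i,\qquad h_i=\theta\Big(\langle u,a_i\rangle+c_it+c_i'+\sum_{j<i}w_{ij}h_j\Big),
\end{equation}
with \emph{sensors} $a_i\in H$, \emph{actuators} $b_i\in H$ and real numbers $c_i,c_i',w_{ij}$. This covers feedforward networks of every depth. The network has \emph{one layer} if all $w_{ij}$ vanish. The ReLU activation is $\theta(s)=s^+$.

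\begin{definition}\label{def:spaces}
We consider the following subsets of $\Ad$.
\begin{itemize}
\item $\mathbb D_m$ consists of the controls generated by networks with $m$ neurons, and $\mathbb S_m$ of those generated by one-layer networks with $m$ neurons.
\item $\mathbb S^r_m\subset\mathbb S_m$ is obtained by requiring that $\operatorname{supp}a_i\cup\operatorname{supp}b_i$ have diameter at most $r$ for every $i$. Such networks have range $r$.
\item $\mathbb L_n$ consists of the controls generated by feedbacks
\begin{equation}\label{rank}
G(t,u)=\sum_{j=1}^n\psi_j(t,\langle u,a_1\rangle,\dots,\langle u,a_n\rangle)b_j,\qquad a_j,b_j\in H,
\end{equation}
where $\psi(t,x)$ is Borel, Lipschitz in $x$ uniformly in $t$, and bounded at $x=0$.
\item $\mathbb M_n$, the \emph{digital controllers with memory}, consists of the controls $\g$ of the following kind. There are sensors $a_1,\dots,a_n$, a finite subset $B$ of an $n$-dimensional subspace of $H$, and a partition $(t_i)$ of $[0,T]$. On $(t_i,t_{i+1}]$, $\g$ equals a $B$-valued random variable that is measurable with respect to the observations $\langle u^{\g}_s,a_j\rangle$, $s\le t_i$, $j\le n$.
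\end{itemize}
\end{definition}

Clearly $\mathbb S^r_m\subset\mathbb S_m\subset\mathbb D_m\subset\mathbb L_m$. The one-layer ansatz space $\mathbb U^{N,m}$ of \cite{svw} corresponds to the restriction $a_i,b_i\in S_N$ in $\mathbb S_m$. Projecting the sensors and actuators and using Lemma \ref{lem:stab}(c), we see that $\mathcal E(\mathbb U^{N,m})$ decreases to $\mathcal E(\mathbb S_m)$ as $N\to\infty$.

\subsection{Smooth Noise}

Our first result concerns closures in $\Ad$, so it does not depend on the cost functional.

\begin{theorem}\label{thm:smooth}
There is an absolute constant $K\in\mathbb N$ such that the following holds for smooth noise and all $m,n\geq1$.
\begin{enumerate}
\item[(i)] For every Lipschitz activation function, $\overline{\mathbb S_m}=\overline{\mathbb D_m}$.
\item[(ii)] For the ReLU activation, $\mathbb L_n\cup\mathbb M_n\subset\overline{\mathbb S_{Kn}}$.
\item[(iii)] For the ReLU activation and every $r>0$, $\mathbb S_m\subset\overline{\mathbb S^r_{Qm}}$, where $Q$ depends only on $\Lambda$ and $r$.
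\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:rates}
For smooth noise and the ReLU activation,
\begin{equation}\label{sandwich}
\mathcal E(\mathbb L_{Kn})\le\mathcal E(\mathbb D_{Kn})=\mathcal E(\mathbb S_{Kn})\le\mathcal E(\mathbb L_n\cup\mathbb M_n)
\end{equation}
for all $n\ge1$. Furthermore, for every $r>0$ there is a constant $C_r$ such that
\[
\mathcal E(\mathbb S_m)\le\mathcal E(\mathbb S^r_m)\le C_r\,m^{-1/d}\qquad\text{for all }m\geq1 .
\]
\end{theorem}

By \eqref{sandwich}, one-layer networks achieve an algebraic rate if and only if the feedbacks \eqref{rank}, with arbitrary $\psi$, achieve it. Neither theorem assumes that an optimal control exists.

\begin{remark}\label{rem:gain}
Large gains are essential. If networks $G_j$ have a common Lipschitz constant and $\g^{G_j}\to\g^G$, then Lemma \ref{lem:stab}(b) forces $G_j\to G$ in mean square along the state controlled by $G$.
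\end{remark}

\subsection{Rough Noise}

For rough noise a similar conclusion holds without any bound on the gains. We write $\Ent$ for relative entropy.

\begin{theorem}\label{thm:rough}
Let the noise be rough and let $G^\ast$ be a Lipschitz feedback. Denote by $\mu_t$ the law at time $t$ of the state controlled by $G^\ast$, and put $\mu(\dd t,\dd u):=\mu_t(\dd u)\dd t$. There is a constant $C$ such that, for all $\g\in\Ad$,
\begin{equation}\label{entropy}
\int_0^T\Ent\big(\Law(u^{\g}_t)\,\big|\,\mu_t\big)\dd t\le C\epsilon^2,\qquad\epsilon:=\|\g-G^\ast(\cdot,u^{\g})\|_{\Ad}.
\end{equation}
If $\g$ is generated by a feedback $G$, then for all $\eta>0$
\begin{equation}\label{inmeasure}
\mu\{\|G-G^\ast\|\ge\eta\}\le\epsilon^2/\eta^2+C\epsilon .
\end{equation}
In particular, if feedbacks $G_j$ generate controls that converge to $\g^{G^\ast}$ in $\Ad$, then $G_j\to G^\ast$ in $\mu$-measure.
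\end{theorem}

The difference of the drifts in \eqref{entropy} need not lie in the range of $\sigma$, so Girsanov's theorem does not apply to it directly. Together, the two regimes give an exact threshold.

\begin{theorem}\label{thm:heat}
Consider Example \ref{ex:lq} with the ReLU activation.
\begin{enumerate}
\item[(i)] If $\alpha>1$, then $\mathcal E(\mathbb D_m)=\mathcal E(\mathbb S_m)\asymp m^{-5-2\alpha}$, and $\mathcal E(\mathbb S_m^r)\asymp m^{-5-2\alpha}$ for each $r>0$.
\item[(ii)] If $0\le\alpha\le1$, then $\mathcal E(\mathbb D_m)=m^{-5-2\alpha+o(1)}$, whereas $\mathcal E(\mathbb S_m)\ge cm^{-4}$ for some $c>0$.
\item[(iii)] If $0\le\alpha\le1$ and $0\le r<1/2$, there is $c>0$ such that $J(\g)\ge J^\ast+c$ for every control generated by a feedback of range $r$.
\end{enumerate}
\end{theorem}

\section{One-Layer Networks in Closed Loop}\label{sec:networks}

This section proves Theorem \ref{thm:smooth}, and the noise is smooth throughout. Put
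\[
(\mathcal K_\lambda\xi)(t):=\lambda\int_0^te^{-\lambda(t-s)}\xi(s)\dd s .
\]
This operator is a contraction on $L^2(0,t)$ and on $L^\infty(0,t)$, and it converges strongly to the identity on $L^2(0,T)$ as $\lambda\to\infty$. For $c\ge0$ we write
\[
[s]_c:=\max(-c,\min(s,c))=(s+c)^+-(s-c)^+-c,
\]
componentwise for vectors. Each such scalar operation takes a bounded number of ReLU neurons, also when $c$ is variable. An affine expression can be passed on by two neurons, since $s=s^+-(-s)^+$.

\subsection{Depth and Range}

Signals will be carried by localized wave packets.

\begin{lemma}\label{lem:packets}
Let $B_1,\dots,B_m\subset\Lambda$ be disjoint open balls. Along a sequence $\lambda\to\infty$ there are $\phi_i\in C_c^\infty(B_i)$, depending on $\lambda$, with $\|\phi_i\|=1$ and the following properties, where $\varrho_i:=(\Delta+\lambda)\phi_i$.
\begin{enumerate}
\item[(a)] $\phi_i\to0$ weakly in $H$, and hence $\|A^{-1/2}\phi_i\|\to0$.
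\item[(b)] For each $v\in H^1(\Lambda)$, $|\langle v,\varrho_i\rangle|\le C\|v\|_{H^1}$ and $\langle v,\varrho_i\rangle\to0$.
\item[(c)] $\lambda(\|\sigma^\ast\phi_i\|^2+\langle u_0,\phi_i\rangle^2)\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that the radii are less than $1$. Fix nonzero $\chi_i\in C_c^\infty(B_i)$. For $\kappa\in\mathbb N^d$ let $\lambda=\kappa\cdot\kappa$ and $\phi_i=N_i\chi_i\cos(\kappa\cdot x)$. The normalizing constants $N_i$ converge to $\sqrt2/\|\chi_i\|$ as $\lambda\to\infty$. Integration by parts gives
\[
\langle v,\varrho_i\rangle=-N_i\int_\Lambda(v\Delta\chi_i+2\nabla v\cdot\nabla\chi_i)\cos(\kappa\cdot x)\dd x,
\]
so (a) and (b) follow from the Riemann-Lebesgue lemma.

Let $d\ge2$. Bessel's inequality on a cube of side $2\pi$ gives $\sum_\kappa\langle v,\phi_i\rangle^2\le C\|v\|^2$. Taking $v=u_0$ and $v=\sigma e_k$, $k\geq0$, shows that $\sum_i(\|\sigma^\ast\phi_i\|^2+\langle u_0,\phi_i\rangle^2)$ is summable over $\kappa$. Since $\sum_\kappa(\kappa\cdot\kappa)^{-1}=\infty$, (c) holds along a sequence.

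Let $d=1$. The functionals $v\mapsto\kappa\langle v,\phi_i\rangle=-N_i\int(\chi_iv)'\sin(\kappa x)\dd x$ are uniformly bounded on $H^1$ and tend to zero pointwise. They therefore tend to zero uniformly on compact subsets of $H^1$. Since $u_0\in H^1$ and $\sigma:H\to H^1$ is compact, (c) follows.
\end{proof}

\begin{proposition}\label{prop:flatten}
Let $G$ be the network \eqref{network} and let $\phi_i$ be as in Lemma \ref{lem:packets}. For $\delta>0$ let $\tilde G$ be the one-layer network with the same $c_i,c_i'$ and with
\begin{equation}\label{flat}
\tilde a_i:=a_i+\frac\lambda\delta\sum_{j<i}w_{ij}\phi_j,\qquad\tilde b_i:=b_i+\delta\phi_i .
\end{equation}
Then $\limsup_{\lambda\to\infty}\|\g^{\tilde G}-\g^G\|_{\Ad}\le C_G\,\delta$, where $C_G$ is independent of $\delta$.
\end{proposition}

\begin{proof}
Let $\bar u,\bar h_i$ be the state and the neuron values under $G$, and $u,h_i$ those under $\tilde G$. Put $v:=u-\bar u$,
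\[
\|X\|_t^2:=\E\int_0^t|X_s|^2\dd s,\qquad D(t)^2:=\E\int_0^t\|v_s\|_{H^1}^2\dd s .
\]
All these quantities are finite for each $\lambda$. We keep $\delta$ fixed. Constants $C$ may depend on $\delta$, and $o(1)$ refers to $\lambda\to\infty$, uniformly in $t$.

With $y_i:=(\lambda/\delta)\langle u,\phi_i\rangle$ we have $h_i=\theta(\langle u,a_i\rangle+c_it+c_i'+\sum_{j<i}w_{ij}y_j)$. Hence
\begin{equation}\label{hdiff}
\|h_i-\bar h_i\|_t\le CD(t)+C\sum_{j<i}\|y_j-\bar h_j\|_t .
\end{equation}
The $\phi_i$ are orthonormal, so testing \eqref{state} with $\phi_i$ gives $y_i=\mathcal K_\lambda(h_i+R_i/\delta)+\zeta_i$, where
\[
R_i:=\langle u,\varrho_i\rangle+\Big\langle\mathcal F(u)+\sum_jh_jb_j,\phi_i\Big\rangle,\qquad
\zeta_i(t):=\frac\lambda\delta\Big(e^{-\lambda t}\langle u_0,\phi_i\rangle+\int_0^te^{-\lambda(t-s)}\langle\phi_i,\sigma\,\dd W_s\rangle\Big).
\]
By Lemma \ref{lem:packets}(c),
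\[
\|\zeta_i\|_T^2\le\frac{\lambda}{2\delta^2}\big(\langle u_0,\phi_i\rangle^2+T\|\sigma^\ast\phi_i\|^2\big)=o(1).
\]
If $u,h$ are replaced by $\bar u,\bar h$ in $R_i$, the result tends to zero in $\|\cdot\|_T$, by Lemma \ref{lem:packets}(a),(b), estimate \eqref{moments} and dominated convergence. The replacement changes $R_i$ by at most $C\|v\|_{H^1}+o(1)|h-\bar h|$. Since also $\|\mathcal K_\lambda\bar h_i-\bar h_i\|_T=o(1)$, we obtain
\[
\|y_i-\bar h_i\|_t\le\|h_i-\bar h_i\|_t+CD(t)+o(1)\big(1+\|h-\bar h\|_t\big).
\]
Insert this in \eqref{hdiff}, use induction on $i$, and absorb the term $o(1)\|h-\bar h\|_t$. This yields
\begin{equation}\label{hbound}
\|h-\bar h\|_t\le CD(t)+o(1).
\end{equation}

The difference $v$ starts at zero and solves
\[
\dot v=\Delta v+\mathcal F(u)-\mathcal F(\bar u)+\sum_i(h_i-\bar h_i)\tilde b_i+\delta\sum_i\bar h_i\phi_i .
\]
We treat the last sum by the second estimate in \eqref{energy} and Lemma \ref{lem:packets}(a). We treat the other forcing terms by the first estimate in \eqref{energy} and by \eqref{hbound}. The result is $D(t)^2\le o(1)+C\int_0^tD(s)^2\dd s$. Thus $D(T)\to0$ and $\|h-\bar h\|_T\to0$. Finally,
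\[
\g^{\tilde G}-\g^G=\sum_i(h_i-\bar h_i)\tilde b_i+\delta\sum_i\bar h_i\phi_i,
\]
which proves the claim with $C_G^2=\sum_i\|\bar h_i\|_T^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}(i) and (iii)]
Part (i) follows from Proposition \ref{prop:flatten} by letting $\delta\to0$.

For (iii), cover $\Lambda$ by open balls $U_1,\dots,U_M$ of radius $r/6$ with centers in $\Lambda$. Since $\Lambda$ is connected, we can arrange, allowing repetitions, that consecutive balls intersect. Partition $\Lambda$ into measurable sets $\Lambda_q\subset U_q$, some of which may be empty.

We rewrite each term $(\langle u,a\rangle+ct+c')^+b$ of a one-layer network using three neurons at each site $q$. Two of them compute the positive and negative parts of
\[
s_q:=s_{q-1}+\langle u,\mathbf 1_{\Lambda_q}a\rangle,\qquad s_0:=0,
\]
and have actuator $0$. The third has actuator $\mathbf 1_{\Lambda_q}b$. It computes $h_M:=(s_M+ct+c')^+$ if $q=M$, and $h_q:=h_{q+1}^+$ if $q<M$. This represents the same feedback by a deep network with $3Mm$ neurons, in which connections join only equal or consecutive sites.

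Give the neurons disjoint balls, taken inside $U_q\cap\Lambda$ for site $q$, and apply Proposition \ref{prop:flatten}. By \eqref{flat}, the new sensor and actuator of a neuron at site $q$ vanish outside $U_{q-1}\cup U_q\cup U_{q+1}$, which has diameter at most $r$. Thus (iii) holds with $Q=3M$.
\end{proof}

\subsection{Memory}

To store information we need a reading error that is small uniformly in time. For this we use eigenfunctions. Given $k$ and $\delta$, put
\[
y_i(u):=\delta^{-1}\lambda_{k+i}\langle u,e_{k+i}\rangle .
\]

\begin{lemma}\label{lem:register}
For each $p\ge1$ there is an infinite set $I_p\subset\mathbb N$ with the following property. Fix $R,\delta,\tau>0$ and a compact set $B\subset H$. For each $k\in I_p$ take any control of the form
\[
\g=\g'+\delta\sum_{i=1}^p\xi_ie_{k+i},\qquad\g'_t\in B,\quad|\xi_i(t)|\le R,
\]
and put $\zeta_i:=y_i(u^{\g})-\mathcal K_{\lambda_{k+i}}\xi_i$. Then $\sup_{\tau\le t\le T}|\zeta(t)|\to0$ in probability as $k\to\infty$ in $I_p$. Almost surely, the corresponding paths $u^{\g}$ form an equicontinuous family.
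\end{lemma}

\begin{proof}
We can choose $I_p$ so that along it
\begin{equation}\label{quiet}
\lambda_k\log\lambda_k\sum_{i=1}^p\|\sigma^\ast e_{k+i}\|^2\to0 .
\end{equation}
For $d=1$ this follows from $\|\sigma^\ast e_k\|\le C(1+\lambda_k)^{-\alpha/2}$. For $d\ge2$ it follows because the sum in \eqref{quiet} is summable over $k$, $\lambda_k\le Ck$, and $\sum_k(k\log k)^{-1}=\infty$.

By Lemma \ref{lem:stab}(a) and \eqref{energy}, the difference between $u^{\g}$ and the uncontrolled state is bounded in $L^\infty(0,T;H^1)\cap H^1(0,T;H)$, uniformly in $k$. So almost surely all the paths lie in one compact subset of $C([0,T];H)$. In particular they are equicontinuous.

With $e=e_{k+i}$ and $\lambda=\lambda_{k+i}$ we have
\[
\delta\zeta_i(t)=\lambda e^{-\lambda t}\langle u_0,e\rangle+\mathcal K_\lambda\langle\mathcal F(u^{\g})+\g',e\rangle(t)+\lambda\int_0^te^{-\lambda(t-s)}\langle e,\sigma\,\dd W_s\rangle .
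\]
The first term tends to zero uniformly for $t\ge\tau$. The second tends to zero uniformly, almost surely, because $\mathcal F(u^{\g}_t)+\g'_t$ stays in a compact set and $e_{k+i}\to0$ weakly. By the maximal inequality for the Ornstein-Uhlenbeck process \cite{graversen}, the supremum of the absolute value of the third term has expectation at most $C\|\sigma^\ast e\|\sqrt{\lambda\log(1+\lambda T)}$. This tends to zero by \eqref{quiet}, since $\lambda_{k+p}/\lambda_k\to1$.
\end{proof}

\begin{proposition}\label{prop:memory}
$\mathbb M_n\subset\overline{\mathbb L_{n+1}}$.
\end{proposition}

\begin{proof}
Let $\bar\g\in\mathbb M_n$, with state $\bar u$ and with $a_j,B,(t_i)$ as in Definition \ref{def:spaces}. Let $\epsilon>0$.

\emph{Step 1: Reduction to finitely many bits.} By path continuity, the observations up to time $t_i$ generate the same $\sigma$-algebra as the signs of the variables $\langle\bar u_s,a_j\rangle-c$, where $0<s<t_i$ and $c$ is not an atom of $\langle\bar u_s,a_j\rangle$. Hence there are finitely many such signs $\beta_j=\operatorname{sgn}x_j(\bar u_{s_j})$, $1\le j\le p$, with the following property: outside an event of probability $\epsilon$, $\bar\g_t$ is a fixed $B$-valued function of $t$ and of those $\beta_j$ with $s_j<t$. Here each $x_j$ is a sensor reading minus a constant.

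By path continuity again, $\beta_jx_j(\bar u_s)$ is bounded below by a positive constant on a short interval to the left of $s_j$, with probability as close to one as we wish. We move the $s_j$ to distinct points of these intervals, keep the $\beta_j$, and relabel so that $0=:s_0<s_1<\dots<s_{p+1}:=T$.

Encode the first $j$ signs by $v_j:=\sum_{i\le j}4^{-i}\beta_i$. Different sign vectors give values at least $2\cdot4^{-j}$ apart. We have found $\eta>0$, $0<\tau<\min_j(s_{j+1}-s_j)$ and an event $E$ of probability at least $1-2\epsilon$ on which
\[
\bar\g_t=\Psi_j(t,v_j)\ \text{ for }t\in(s_j,s_{j+1}],\ j\geq0,\qquad\beta_jx_j(\bar u_s)\ge2\eta\ \text{ for }s\in[s_j-\tau,s_j],\ j\geq 1.
\]
The functions $\Psi_j$ are deterministic and piecewise constant in $t$. We extend them to Lipschitz functions of $v\in\R$ with values in the convex hull of $B$.

\emph{Step 2: Storing the bits.} Let $Q_0:=0$. For $j\ge1$ choose a Lipschitz function $Q_j:\R\to[-\frac12,\frac12]$ that equals $v$ within distance $\frac344^{-j}$ of each possible value $v$ of $v_j$. Put $x_{p+1}:=0$ and $y:=y_1(u)$. For $t\in(s_j,s_{j+1}]$ define
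\[
\tilde G(t,u):=\Psi_j(t,Q_j(y))+\delta\xi e_{k+1},\qquad\xi:=Q_j(y)+4^{-j-1}[x_{j+1}(u)/\eta]_1 .
\]
Then $|\xi|\le1$ and $\g:=\g^{\tilde G}\in\mathbb L_{n+1}$. By Lemma \ref{lem:stab}(a) we can fix $\delta\le\epsilon$ so small that, whenever $\|\g-\bar\g\|\le\delta$ up to some time, we have $|x_j(u^{\g})-x_j(\bar u)|\le\eta$ for all $j$ up to that time.

Let $w:=\mathcal K_{\lambda_{k+1}}\xi$, so that $\dot w=\lambda_{k+1}(\xi-w)$ and $|w|\leq1$. By Lemma \ref{lem:register} we can choose $k$ so that $2e^{-\lambda_{k+1}\tau}\le\frac124^{-p}$ and so that $|y-w|\le\frac184^{-p}$ on $[\tau,T]$ with probability at least $1-\epsilon$. On the intersection of this event with $E$ we show by induction that
\[
|w(s_j)-v_j|\le\tfrac124^{-j}\qquad\text{and}\qquad\|\g-\bar\g\|\le\delta\ \text{ on }(0,s_j].
\]
This is trivial for $j=0$. Suppose that it holds for some $j\le p$. On $(s_j,s_{j+1}]$, as long as $|w-v_j|\le\frac584^{-j}$, we have $Q_j(y)=v_j$ and $|\xi-v_j|\le\frac144^{-j}$. Thus $w$ stays within $\frac124^{-j}$ of $v_j$, and $\|\g-\bar\g\|\le\delta$ up to time $s_{j+1}$. If $j<p$, the choice of $\delta$ gives $\xi=v_{j+1}$ on $[s_{j+1}-\tau,s_{j+1}]$. Hence $|w(s_{j+1})-v_{j+1}|\le2e^{-\lambda_{k+1}\tau}$, which completes the induction.

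Therefore $\|\g-\bar\g\|_{\Ad}\le\sqrt T\big(\epsilon+\sqrt{3\epsilon}\operatorname{diam}B\big)$.
\end{proof}

\subsection{Feedback Functions of Arbitrary Complexity}

We now let the high modes run a fast computation that evaluates $\psi$ in \eqref{rank}. Networks between Euclidean spaces are defined as in \eqref{network}. The following deterministic statement is proved in the Appendix.

\begin{proposition}\label{prop:machine}
There is an absolute constant $K_0$ with the following property. Let $\psi:[-1,1]^{n+1}\to[-1,1]^n$ be Lipschitz, let $\epsilon>0$ and put $p:=6n+8$. Then there are a ReLU network $\Phi:\R^p\times\R^{n+1}\to\R^p$ with at most $K_0n$ neurons, a point $w^0\in[-1,1]^p$, a coordinate projection $\pi:\R^p\to\R^n$, and numbers $\rho,s_\ast>0$, such that the following holds for every $S>0$. If $x:[0,S]\to[-1,1]^{n+1}$ is continuous, $w:[0,S]\to\R^p$ is absolutely continuous, and
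\[
|w(0)-w^0|\le\rho,\qquad|\dot w-\Phi(w,x)|\le\rho,\qquad|x(s)-x(s')|\le\rho\ \text{ for }|s-s'|\le8,
\]
then $|w|\le2$ on $[0,S]$, and $|\pi w(s)-\psi(x(s))|\le\epsilon$ for $s_\ast\le s\le S$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:smooth}(ii)]
By part (i) and Proposition \ref{prop:memory}, it suffices to prove $\mathbb L_n\subset\overline{\mathbb D_{K_1n}}$ for an absolute constant $K_1$. We can then take $K=2K_1$.

Let $G$ be as in \eqref{rank}. By Lemma \ref{lem:stab}(c) we may mollify $\psi$ in time and clip its other arguments at a large level. After rescaling the $a_j$ and $b_j$, we may thus assume that
\[
G(t,u)=\sum_{j=1}^n\psi_j(X)b_j,\qquad X=X(t,u):=\big(t/T,[\langle u,a_1\rangle]_1,\dots,[\langle u,a_n\rangle]_1\big),
\]
with $\psi$ as in Proposition \ref{prop:machine}. Fix $\epsilon,\tau>0$ and take $\Phi,w^0,\pi,\rho,s_\ast$ from that proposition. Put
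\[
R:=5+\sup_{|w|\le4,\,|x|\le1}|\Phi(w,x)|,\qquad\delta:=\frac{\epsilon}{R\sqrt p}.
\]
For $k\in I_p$ let $\chi(t):=[\lambda_k^2(t-\tau)^+]_1$ and $y:=(y_1(u),\dots,y_p(u))$, and define
\[
\tilde G(t,u):=\sum_{j=1}^n\big[(\pi(w^0+y))_j\big]_1b_j+\delta\sum_{i=1}^p\xi_ie_{k+i},\qquad
\xi_i:=\Big[y_i+\frac{\lambda_k}{\lambda_{k+i}}\Phi_i(w^0+y,X)\Big]_{R\chi(t)} .
\]
This is a ReLU network with at most $K_1n$ neurons, and Lemma \ref{lem:register} applies to $\g:=\g^{\tilde G}$.

Let $w_i:=w^0_i+\mathcal K_{\lambda_{k+i}}\xi_i$, so that $w^0+y=w+\zeta$. Since $\xi=0$ up to time $\tau$, at time $\tau':=\tau+\lambda_k^{-2}$ we have $|w-w^0|\le R\lambda_{k+p}\lambda_k^{-2}$, which tends to zero. After $\tau'$, the clipping in $\xi_i$ is inactive as long as $|w|\le3$ and $|\zeta|\le1$. In the time variable $s=\lambda_k(t-\tau')$ we then have
\[
\frac{\dd w_i}{\dd s}=\Phi_i(w+\zeta,X)+\frac{\lambda_{k+i}}{\lambda_k}\zeta_i .
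\]
The network $\Phi$ is Lipschitz and does not depend on $k$. So, by both assertions of Lemma \ref{lem:register}, the hypotheses of Proposition \ref{prop:machine} hold up to the first time that $|w|=3$, with probability tending to one. As the proposition gives $|w|\le2$, that time is not reached.

Consequently, with probability tending to one,
\[
\|\g_t-G(t,u^{\g}_t)\|\le\epsilon\Big(1+\sum_j\|b_j\|\Big)\qquad\text{for }2\tau\le t\le T .
\]
The left-hand side never exceeds $\epsilon+2\sum_j\|b_j\|$. Lemma \ref{lem:stab}(b) gives $\limsup_k\|\g-\g^G\|_{\Ad}\le C(\epsilon+\sqrt\tau)$, with $C$ independent of $\epsilon$ and $\tau$.
\end{proof}

\section{Convergence Rates}\label{sec:rates}

\begin{proof}[Proof of Theorem \ref{thm:rates}]
The relations \eqref{sandwich} follow from Theorem \ref{thm:smooth}, the inclusion $\mathbb D_m\subset\mathbb L_m$ and the continuity of $J$. In the same way, $\mathcal E(\mathbb S^r_{QKn})\le\mathcal E(\mathbb M_n)$. Also $\mathcal E(\mathbb S^r_m)\le J(0)$ for all $m$. It therefore suffices to prove, for large $n$, that
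\[
\mathcal E(\mathbb M_n)\le C\gamma_n,\qquad\gamma_n:=(1+\lambda_n)^{-1/2}\le Cn^{-1/d}.
\]
All constants below are independent of $n$, and of the partition and the finite set that we will choose.

Let $J_n$ be the cost \eqref{cost} for the Galerkin equation
\[
\dd X_t=[\Delta X_t+P_n\mathcal F(X_t)+\g_t]\dd t+P_n\sigma\,\dd W_t,\qquad X_0=P_nu_0,
\]
with $S_n$-valued controls. For $\g\in\Ad$, the process $P_nu^{\g}$ solves this equation with control $P_n\g$ and the additional forcing $P_n(\mathcal F(u^{\g})-\mathcal F(P_nu^{\g}))$. Since $\|v-P_nv\|\le\gamma_n\|v\|_{H^1}$, this forcing has norm at most $C\gamma_n\|u^{\g}\|_{H^1}$. Gronwall's lemma and \eqref{moments} give
\[
J_n(P_n\g)\le J(\g)+C\gamma_n(1+\|\g\|_{\Ad}^2).
\]
Note that $\|\g\|_{\Ad}^2\le2J(\g)/\nu$. Take $\g$ with $J(\g)\le J^\ast+\gamma_n$, and approximate $P_n\g$ by an adapted step process with finitely many values. We obtain a partition $(t_i)_{i\le N}$ and a finite set $B\subset S_n$ containing $0$, such that some $B$-valued step control on this partition has Galerkin cost at most $J^\ast+C\gamma_n$.

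Let $V_i(x)$ be the least Galerkin cost on $[t_i,T]$ from $x\in S_n$ among such step controls. Write $\mathcal L(t,x)$ and $\mathcal L_T(x)$ for the spatial integrals in \eqref{cost}. Then $V_N=\mathcal L_T$, and dynamic programming gives
\begin{equation}\label{bellman}
V_i(x)=\min_{b\in B}\E\Big[\int_{t_i}^{t_{i+1}}\Big(\mathcal L(t,X_t)+\frac\nu2\|b\|^2\Big)\dd t+V_{i+1}(X_{t_{i+1}})\Big],
\end{equation}
where $X$ starts from $x$ at time $t_i$ and has constant control $b$. Let $b_i(x)$ be a Borel minimizer. Since $0\in B$, we have $V_i(x)\le C(1+\|x\|^2)$, and the squared norm of the optimal control obeys a bound of the same form. Using the optimal control process for $x$ from another point $x'$, and conversely, we find
\begin{equation}\label{vlip}
|V_i(x)-V_i(x')|\le C(1+\|x\|+\|x'\|)\|x-x'\|.
\end{equation}

Now control the original equation by $\g_t:=b_i(P_nu_{t_i})$ for $t\in(t_i,t_{i+1}]$. Then $\g\in\mathbb M_n$. Let $X^i$ be the Galerkin solution on $[t_i,t_{i+1}]$ that starts from $P_nu_{t_i}$ and has the same control and noise. By \eqref{bellman},
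\[
\E V_i(P_nu_{t_i})=\E\Big[\int_{t_i}^{t_{i+1}}\Big(\mathcal L(t,X^i_t)+\frac\nu2\|\g_t\|^2\Big)\dd t+V_{i+1}(X^i_{t_{i+1}})\Big],
\]
and Gronwall's lemma gives $\|X^i_t-P_nu_t\|\le C\gamma_n\int_{t_i}^{t_{i+1}}\|u_s\|_{H^1}\dd s$. Replace $X^i$ by $u$ in $\mathcal L$ and by $P_nu$ in $V_{i+1}$. Then sum over $i$, and replace $P_nu_T$ by $u_T$ in $\mathcal L_T$. By \eqref{vlip} and the assumptions on $l$ and $l_T$, the total error is at most
\[
C\gamma_n\E\Big(1+\sup_t\|u_t\|+\int_0^T\|u_t\|_{H^1}\dd t+\|u_T\|_{H^1}\Big)^2\le C\gamma_n(1+J(\g)).
\]
Hence $J(\g)\le V_0(P_nu_0)+C\gamma_n(1+J(\g))\le J^\ast+C\gamma_n(1+J(\g))$. For large $n$ this gives $J(\g)\le J^\ast+C\gamma_n$.
\end{proof}

\section{An Entropy Estimate for Rough Noise}\label{sec:entropy}

We use F\"ollmer's inequality, see Proposition 1 in \cite{lehec}. If $\vartheta$ is adapted, the law of $W+\int_0^\cdot\vartheta_s\dd s$ on $[0,t]$ has entropy at most $\frac12\E\int_0^t\|\vartheta_s\|^2\dd s$ relative to the law of $W$. For cylindrical $W$ we apply this to the countable family $\langle W,\sigma^\ast e_k\rangle$, by passing to the limit from finite subfamilies. As the noise is additive, the state controlled by $G^\ast$ is a fixed Borel function of this family.

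\begin{proof}[Proof of Theorem \ref{thm:rough}]
By the closed graph theorem, the pseudo-inverse of $\sigma$ satisfies $\|\sigma^{-1}v\|\le C\|A^{1/2}v\|$. Write $u=u^{\g}$ and
\[
h:=\g-G^\ast(\cdot,u),\qquad b(s,v):=v+\mathcal F(v)+G^\ast(s,v),\qquad(\mathcal Iw)_s:=\int_0^se^{-(s-s')A}w_{s'}\dd s' .
\]
Then $u=Z+\mathcal I(b(u)+h)$, where $Z_s:=e^{-sA}u_0+\int_0^se^{-(s-s')A}\sigma\,\dd W_{s'}$.

Fix $t\in(0,T]$. We replace $h$ by a smoother adapted forcing that leads to the same state at time $t$. For $w\in L^2(0,t;H)$ put
\[
(\mathcal Dw)_s:=e^{-(t-s)A}\big(w_s+A(\mathcal Iw)_s\big).
\]
Differentiation in each mode shows that $(\mathcal I\mathcal Dw)_s=e^{-(t-s)A}(\mathcal Iw)_s$. Therefore
\begin{equation}\label{coupling}
\tilde u=Z+\mathcal I\big(b(\tilde u)+\mathcal Dw\big),\qquad w:=h+b(u)-b(\tilde u),
\end{equation}
is a Volterra equation with Lipschitz nonlinearity. It has a unique continuous adapted solution on $[0,t]$, and
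\[
u_s-\tilde u_s=\big(1-e^{-(t-s)A}\big)(\mathcal Iw)_s .
\]
In particular $\tilde u_t=u_t$. Since $1-e^{-x}\le\sqrt x$, \eqref{energy} gives $\|u_s-\tilde u_s\|\le C\sqrt{t-s}\,\|w\|_{L^2(0,s;H)}$. Gronwall's lemma then yields $\|w\|_{L^2(0,t;H)}\le C\|h\|_{L^2(0,T;H)}$, and so
\begin{equation}\label{wh}
\|w_s-h_s\|^2\le C(t-s)\|h\|_{L^2(0,T;H)}^2 .
\end{equation}

By \eqref{coupling}, $\tilde u$ is the state controlled by $G^\ast$ and driven by $W+\int_0^\cdot\sigma^{-1}(\mathcal Dw)_s\dd s$. Relative entropy does not increase under measurable maps. Hence
\begin{equation}\label{follmer}
\Ent(\Law(u_t)\,|\,\mu_t)\le C\,\E\int_0^t\|A^{1/2}(\mathcal Dw)_s\|^2\dd s,
\end{equation}
where there is nothing to prove if the right-hand side is infinite.

Consider one mode. Put $a=1+\lambda_k$, $\omega=\langle w,e_k\rangle$ and $z=\langle\mathcal Iw,e_k\rangle$. The Cauchy-Schwarz inequality gives $(az_s)^2\le\int_0^sae^{-a(s-s')}\omega_{s'}^2\dd s'$. By Fubini's theorem,
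\[
\int_0^tae^{-2a(t-s)}(\omega_s+az_s)^2\dd s\le4\int_0^tae^{-a(t-s)}\omega_s^2\dd s .
\]
Split $w=h+(w-h)$. For the second part use $ae^{-a(t-s)}\le(t-s)^{-1}$ and \eqref{wh}. Summing over the modes, we obtain
\[
\int_0^t\|A^{1/2}(\mathcal Dw)_s\|^2\dd s\le8\sum_k\int_0^t(1+\lambda_k)e^{-(1+\lambda_k)(t-s)}\langle h_s,e_k\rangle^2\dd s+C\|h\|_{L^2(0,T;H)}^2 .
\]
The process $h$ does not depend on $t$. Integrating \eqref{follmer} over $t$ therefore proves \eqref{entropy}.

Let $\mu^{\g}(\dd t,\dd u):=\Law(u_t)(\dd u)\dd t$. By Pinsker's inequality and \eqref{entropy}, $|\mu(E)-\mu^{\g}(E)|\le C\epsilon$ for all Borel sets $E$. If $G$ generates $\g$, Chebyshev's inequality gives $\mu^{\g}\{\|G-G^\ast\|\ge\eta\}\le\epsilon^2/\eta^2$. This proves \eqref{inmeasure}. The last assertion follows from Lemma \ref{lem:stab}(b).
\end{proof}

\section{Heat Equation}\label{sec:heat}

This section proves Theorem \ref{thm:heat}. Put $q_k:=(1+\lambda_k)^{-\alpha}$. Under $G^\ast$ the modes are independent centered Gaussian processes. Their variances solve $\dot v_k=q_k-2(\lambda_k+p_k)v_k$ with $v_k(0)=0$. Since $0\le p_k\le1$,
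\begin{equation}\label{variance}
q_k\int_0^te^{-2(\lambda_k+1)s}\dd s\le v_k(t)\le q_k\int_0^te^{-2\lambda_ks}\dd s .
\end{equation}

\subsection{Finitely Many Sensors and Actuators}

We claim that for every $\alpha\ge0$
\begin{equation}\label{width}
\mathcal E(\mathbb L_n)\asymp n^{-5-2\alpha}.
\end{equation}
By \eqref{square}, the feedback $P_nG^\ast$ has excess cost at most $C\sum_{k\ge n}q_k\lambda_k^{-3}\le Cn^{-5-2\alpha}$.

Conversely, a control $\g\in\mathbb L_n$ takes values in the range of an orthogonal projection $\Pi$ of rank at most $n$. By \eqref{riccati} and \eqref{variance}, $\kappa_k:=\int_0^Tp_k^2v_k\dd t\asymp(1+k)^{-6-2\alpha}$. Since the modes of $\g^{G^\ast}$ are uncorrelated,
\[
\|\g-\g^{G^\ast}\|_{\Ad}^2\ge\sum_{k<2n}\kappa_k(1-\|\Pi e_k\|^2)\ge n\min_{k<2n}\kappa_k\ge cn^{-5-2\alpha}.
\]
Together with \eqref{square} and Lemma \ref{lem:stab}(b), this proves \eqref{width}. Part (i) of Theorem \ref{thm:heat} follows from \eqref{width} and Theorem \ref{thm:smooth}. From now on, let $0\le\alpha\le1$.

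\subsection{Deep Networks}

The lower bound for $\mathcal E(\mathbb D_m)$ follows from \eqref{width}. For the upper bound we use Theorem 1 in \cite{yarotsky}. It states that every function in the unit ball of $W^{j,\infty}([0,1]^2)$ can be uniformly approximated with error $\eta\in(0,1)$ by a ReLU network with at most $C_j\eta^{-2/j}(1+\log(1/\eta))$ neurons.

Fix $\beta>0$ and let $L:=n^\beta$. Consider
\[
(s,x)\mapsto\frac{x\tanh s}{\omega_k+\lambda_k\tanh s}\qquad\text{on }[0,L]\times[-L,L].
\]
After rescaling to the unit square, its $W^{j,\infty}$ norm is at most $C_jL^{j+1}$, uniformly in $k$. Taking $j$ large, we can approximate it with error $n^{-5}$ using $C_\beta n^{3\beta}$ neurons. Evaluate this network at $s=[\omega_k(T-t)]_L$ and $x=[u^{(k)}]_L$, where $u^{(k)}:=\langle u,e_k\rangle$. The result $N_k(t,u^{(k)})$ satisfies
\[
|N_k|\le1+|u^{(k)}|,\qquad|N_k-p_k(t)u^{(k)}|\le n^{-5}+\big(Ce^{-2L}+\mathbf 1_{\{|u^{(k)}|>L\}}\big)|u^{(k)}| .
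\]

Use the feedback $-\sum_{k<n}N_ke_k$, which has at most $C_\beta n^{1+3\beta}$ neurons. The modes decouple. By the first bound, each moment of $u^{(k)}_t$ is bounded uniformly in $k,n,t$. By the second bound and Markov's inequality, the modes $k<n$ contribute at most $C_\beta n^{-9}$ to \eqref{square}. The other modes contribute at most $Cn^{-5-2\alpha}$. Since $5+2\alpha\le7$ and $\beta$ is arbitrary, $\mathcal E(\mathbb D_m)=m^{-5-2\alpha+o(1)}$.

\subsection{One-Layer Networks}

By \eqref{variance}, $\varrho_k(t):=v_k(t)/v_k(T/2)=1+O(k^{-2})$, uniformly for $t\ge T/3$. Dominated convergence gives
\[
\Ent(\mu_t\,|\,\mu_{T/2})=\frac12\sum_k\big(\varrho_k(t)-1-\log\varrho_k(t)\big)\to0\qquad\text{as }t\to T/2 .
\]
So there is a compact interval $I\subset(0,T)$ of positive length such that $|\mu_t(E)-\mu_{T/2}(E)|\le1/8$ for all $t\in I$ and all Borel sets $E$. Choose $c_0>0$ with $\mu_{T/2}\{|\langle u,e_0\rangle|\ge c_0\}=1/2$.

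Let $G$ be a one-layer ReLU network with $m$ neurons, and fix $u$ with $|\langle u,e_0\rangle|\ge c_0$. Then $I$ splits into at most $m+1$ intervals on which $t\mapsto G(t,u)$ is affine. On each of them,
\[
\varphi(t):=\langle G(t,u)-G^\ast(t,u),e_0\rangle=\langle G(t,u),e_0\rangle+\tanh(T-t)\langle u,e_0\rangle
\]
satisfies $|\varphi''|\ge c_1>0$, with $c_1$ independent of $G$ and $u$. Hence $\{t\in I:|\varphi(t)|<\eta\}$ has measure at most $C(m+1)\sqrt\eta$. This is at most $|I|/2$ for $\eta=c_2m^{-2}$ with $c_2$ small.

Integrating over $u$ with respect to $\mu_{T/2}$ and then passing to $\mu_t$, we find
\[
\mu\{\|G-G^\ast\|\ge\eta\}\ge|I|/4-|I|/8 .
\]
Now \eqref{inmeasure} forces $\epsilon\ge cm^{-2}$, and \eqref{square} gives $\mathcal E(\mathbb S_m)\ge cm^{-4}$. This completes the proof of (ii).

\subsection{Feedback Controls of Short Range}

Suppose that (iii) fails. By \eqref{square} and \eqref{inmeasure}, there are feedbacks $G_j$ of range $r$ that converge to $G^\ast$ in $\mu$-measure. Along a subsequence, $G_j(t,\cdot)\to G^\ast(t,\cdot)$ holds $\mu_t$-almost everywhere, for almost every $t$.

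Fix such a $t>0$ and let $v\in C_c^\infty(0,1)$. By \eqref{variance}, $v$ lies in the Cameron-Martin space of $\mu_t$. So there is a point $u$ such that convergence holds both at $u$ and at $u+v$. Since $G^\ast(t,\cdot)$ is linear, it follows that $\langle G^\ast(t,v),\varphi\rangle=0$ whenever the supports of $v$ and $\varphi$ are more than $r$ apart.

The operator $-G^\ast(t,\cdot)$ has the kernel $\mathsf k_t(x-y)+\mathsf k_t(x+y)$, where
\[
\mathsf k_t(x):=\frac12\sum_{k\in\mathbb Z}p_{|k|}(t)e^{\mathrm ik\pi x}
\]
is even, $2$-periodic and jointly continuous. This kernel vanishes for $|x-y|>r$, for almost every $t$ and hence for every $t$. Taking $y=0$ shows that, on $\R/2\mathbb Z$, all $\mathsf k_t$ are supported in $[-r,r]$. Let $a\le r$ be the smallest nonnegative number such that they are all supported in $[-a,a]$.

Equation \eqref{riccati} says that $\mathsf k_t\ast\mathsf k_t=\delta_0+2\partial_x^2\mathsf k_t+\partial_t\mathsf k_t$ in the sense of distributions. Thus $\mathsf k_t\ast\mathsf k_t$ is supported in $[-a,a]$ as well. As $2a<1$, the periodic convolution agrees on $[-1,1]$ with the convolution on the line of the restrictions to $[-1,1]$. By Titchmarsh's theorem (Theorem 4.3.3 in \cite{hormander}), the convex hull of the support of a convolution of compactly supported functions is the sum of the convex hulls of their supports. Hence every $\mathsf k_t$ is supported in $[-a/2,a/2]$. So $a=0$, and $\mathsf k_t=0$ by continuity. This contradicts $p_0(0)>0$ and proves (iii). \qed

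\section{Conclusion and Outlook}

For smooth noise, the number of ReLU neurons needed for a given cost is, up to an absolute factor, the number of sensors and actuators needed by an arbitrary Lipschitz feedback. One layer suffices, and any positive range suffices at the price of a further constant factor. The improvement from depth expected in \cite{svw} therefore does not occur in this regime when only neurons are counted. It does occur for the one-dimensional heat equation of Example \ref{ex:lq} with rough noise, including space-time white noise. For that example, depth and range both become relevant exactly when $\alpha\leq1$.

Our constructions use large weights and high frequencies, and the proof of Theorem \ref{thm:smooth}(ii) also uses weights of high precision. We have not bounded these resources. In view of Remark \ref{rem:gain}, the trade-off between gain, resolution and depth is a natural next question. Cubic reaction terms, control constraints and feedbacks of range zero are not covered by Theorem \ref{thm:smooth}. It also remains open whether gradient descent can find networks that use the state in this way.

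\appendix*
\section{Construction of the Recurrent Network}

We prove Proposition \ref{prop:machine} with $16\epsilon$ in place of $\epsilon$. Let $L\ge1$ be a Lipschitz constant of the components of $\psi$ with respect to the $\ell^1$ norm $|\cdot|_1$. Constants $C$ may depend on $\psi$ and $\epsilon$.

\emph{Step 1: An orbit that lists the graph of $\psi$.} Choose points $x^0,\dots,x^{I-1}$ of $[-1,1]^{n+1}$ such that every point of the cube is within $\ell^1$ distance $\epsilon/(2L)$ of one of them. The $N$-th iterate of the tent map $s\mapsto1-2|s|$ maps each of the $2^N$ dyadic subintervals of $[-1,1]$ onto $[-1,1]$. So an orbit can be made to visit prescribed subintervals at the times $0,N,\dots,(I-1)N$. For large $N$ we thus find an orbit $(\hat x_j,\hat y_j)\in[-1,1]^{n+1}\times[-1,1]^n$ of the componentwise tent map with
\begin{equation}\label{table}
L|\hat x_{iN}-x^i|_1\le\epsilon/2,\qquad|\hat y_{iN}-\psi(\hat x_{iN})|\le\epsilon\qquad(0\le i<I).
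\end{equation}

Put $M:=IN$. The map $s\mapsto3-4|s|$ sends both $[\frac12,1]$ and $[-1,-\frac12]$ onto $[-1,1]$. It therefore has orbits $\beta_j,\beta'_j$, $0\le j<M$, with absolute values in $[\frac12,1]$ and prescribed signs. We require that $\beta_j<0$ exactly for $j=M-1$, and that $\beta'_j<0$ exactly when $N$ divides $j$.

Write $q=(\hat x,\hat y,\beta,\beta')\in\R^{2n+3}$. Let $\mathcal T$ be the componentwise map just described, and let $q_0,\dots,q_{M-1}$ be the chosen orbit.

\emph{Step 2: A self-correcting iteration.} For $z=(q,o)\in\R^{2n+3}\times\R^n$ define
\[
\Gamma(z,x):=\Big[\Big(q_0+[\mathcal Tq-q_0]_{4\beta^+},\ \ \hat y+[o-\hat y]_{L|\hat x-x|_1+4(\beta')^+}\Big)\Big]_1 .
\]
This is a ReLU network with $O(n)$ neurons. Its first part maps $q_j$ to $q_{j+1}$ for $j<M-1$. It maps every $q$ with $\beta\le0$, and thus a whole neighborhood of $q_{M-1}$, to $q_0$.

Apart from the outer clipping, the second part projects each $o_i$ onto an interval centered at $\hat y_i$. Let $x$ be in the cube and let $q=q_j$. Then this interval is within distance $\epsilon$ of $\psi_i(x)$. If $N$ divides $j$, this follows from \eqref{table}, and otherwise the interval contains $[-1,1]$. Hence the new value of $|o_i-\psi_i(x)|$ is at most the larger of $\epsilon$ and the old value. At least once in any $M$ consecutive steps the radius of the interval is at most $\epsilon$, and then the new value is at most $3\epsilon$. The outer clipping does not increase these errors. Thus, for constant input $x$ and any starting point $(q_j,o)$, we have $|o-\psi(x)|\le3\epsilon$ after $M$ steps.

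Now let $z_0:=(q_0,0)$. Consider sequences $z^{(j)}=(q^{(j)},o^{(j)})$ and $x^{(j)}\in[-1,1]^{n+1}$ with
\begin{equation}\label{pseudo}
|z^{(0)}-z_0|\le\rho',\qquad|z^{(j+1)}-\Gamma(z^{(j)},x^{(j)})|\le\rho',\qquad|x^{(j+1)}-x^{(j)}|\le\rho' .
\end{equation}
Since $\Gamma$ is Lipschitz, $|q^{(j)}-q_j|\le C\rho'$ for $j<M$. If $\rho'$ is small, the reset then gives $|q^{(M)}-q_0|\le\rho'$. Repeating this argument, $|q^{(j)}-q_{j\bmod M}|\le C\rho'$ for all $j$. Compare the last $M$ steps before step $j$ with the exact iteration that starts from $(q_{j\bmod M},o^{(j-M)})$ and has constant input $x^{(j)}$. For small $\rho'$ this gives
\begin{equation}\label{track}
|o^{(j)}-\psi(x^{(j)})|\le3\epsilon+C\rho'\le4\epsilon\qquad\text{for all }j\ge M .
\end{equation}

\emph{Step 3: Continuous time.} Consider the planar vector field given in polar coordinates by $\dot\varrho=1-\varrho$, $\dot\vartheta=1$. By the universal approximation theorem \cite{pinkus}, a fixed ReLU network $\Theta$ approximates it with Euclidean error at most $1/40$ on $\{1/2\le\varrho\le2\}$. For $w=(c,a,b)\in\R^2\times\R^{3n+3}\times\R^{3n+3}$ and a gain $\kappa>0$, put
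\[
\Phi(w,x):=\Big(\Theta(c),\ \kappa[\Gamma(b,x)-a]_{c_2^+},\ \kappa[a-b]_{(-c_2)^+}\Big),\qquad w^0:=\big((0,-1),z_0,z_0\big).
\]
Let $\pi w$ be the $o$-part of $b$. The number of neurons in $\Phi$ is at most $K_0n$, with $K_0$ absolute.

Let $w,x$ be as in the proposition, with $\rho\le1/100$. We may take $S=\infty$, by continuing $x$ as a constant and $w$ as an exact solution. The Euclidean error in the equation for $c$ is less than $1/20$. So $c$ stays in the annulus $0.9\le\varrho\le1.1$ and turns with angular speed between $0.9$ and $1.1$.

Let $s_0<s_0'<s_1<s_1'<\dots$ be the zeros of $c_2$. Then $c_2<0$ on $[0,s_0)$ and on $(s_j',s_{j+1})$, and $c_2>0$ on $(s_j,s_j')$. All these intervals have length at most $4$. Each of them except the first contains an interval of length $1$ on which $|c_2|\ge1/2$.

On each interval, one of $a,b$ has its clipping radius equal to zero and moves by at most $4\rho$. Each coordinate $y$ of the other satisfies $|\dot y-\kappa[v(s)-y]_{|c_2|}|\le\rho$, where $v$ is the corresponding coordinate of $\Gamma(b,x)$ or of $a$. If $|v-\bar v|\le\omega$ on the interval for constants $\bar v$ and $\omega$, then $D:=(|y-\bar v|-\omega)^+$ satisfies
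\begin{equation}\label{relax}
\dot D\le-\kappa\min(D,|c_2|)+\rho .
\end{equation}
In particular, $D$ grows by at most $4\rho$. If $D\le4$ initially, then $\min(D,1/2)\ge D/10$ throughout. Except on the first interval, it follows that $D\le5e^{-\kappa/10}+4\rho$ at the end.

On $[0,s_0]$ we apply this with $\bar v=z_0$ and find that $a$ and $b$ stay within $9\rho$ of $z_0$. On the two halves of $[s_j,s_{j+1}]$ we apply it, first to $a$ and then to $b$, with $\bar v=\Gamma(b(s_j),x(s_j))\in[-1,1]^{3n+3}$. By induction on $j$,
\[
|a(s_{j+1})-\bar v|+|b(s_{j+1})-\bar v|\le C\big(\rho+e^{-\kappa/10}\big),
\]
where $C$ is independent of $j$, $\kappa$ and $\rho$. Given a small $\rho'$, we choose $\kappa$ large and $\rho$ small so that $z^{(j)}:=b(s_j)$ and $x^{(j)}:=x(s_j)$ satisfy \eqref{pseudo}. Inequality \eqref{relax} with $\bar v=0$ shows that $|a|,|b|\le2$ between the times $s_j$ as well. Hence $|w|\le2$.

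Finally, let $s\in[s_j,s_{j+1}]$ with $j\ge M$. By \eqref{track}, the $o$-parts of $b(s_j)$ and of $\bar v$ are both within $5\epsilon$ of $\psi(x(s))$, if $\rho'$ is small. By \eqref{relax}, the $o$-part of $b(s)$ is within $11\epsilon$ of that of $\bar v$, if $\rho+e^{-\kappa/10}$ is small. Therefore $|\pi w(s)-\psi(x(s))|\le16\epsilon$ for all $s\ge s_\ast:=8M+4$. \qed

\end{document}
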